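# Cosine search curves and narrow basins in global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension reduction methods scan a box in $\mathbb R^n$ along cosine curves, and they slow down when the basin of the global minimum is narrow. We ask how long $m$ such curves must be to meet every thin tube of half-length $a$ and radius $w$ centred in the middle half of the box, where $w\le a\le\sqrt w$. For independent random integer frequencies of size $Q$, the threshold is $Q=(a/w)^{1/(2m)}/(aw^{n-2})$, up to a power of $\log(2a/w)$. We prove this for one curve when $n\ge3$, and for $m\le n-2$ curves when $n\ge6$. It follows, for $n\ge6$, that more than $n/2$ random curves meet all such tubes of volume $v$ at the optimal order of length $v^{-(n-1)/n}$, while fewer than $n/2$ lose a power of $v$. We also show that a number of cosine curves depending only on $n$, with suitable real frequencies, meet every convex subset of volume $v$ with total length $O(v^{-(n-1)/n})$.

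*Keywords:* Global optimization, Alienor method, $\alpha$-dense curve, Lissajous curve, geometry of numbers.

*AMS Subject Classification 2010:* 90C26, 11H06, 52C17.

## 1 Introduction

Let $D=[-1,1]^n$, and let $f$ have an $M$-Lipschitz gradient. Our starting point is the problem

$$\min_{x\in D}f(x).\tag{P}$$

The Alienor method replaces $D$ by an $\alpha$-dense curve, one that passes within $\alpha$ of every point [13]. Ziadi and Bencherif-Madani [14] scan a succession of cosine curves and start a local search at each new record. They report that the method becomes expensive when the attraction region of the minimizer is very narrow.

Density gives a poor description of this situation, because it concerns only balls. A curve contains an $\varepsilon$-optimal point exactly when it meets the set $\{f\le\min f+\varepsilon\}$. If $f$ is $M/2$ times the squared distance to a segment, this set is a tube of radius $w=\sqrt{2\varepsilon/M}$. Density guarantees a hit at length of order $w^{1-n}$, however long the tube is. Can a cosine curve profit from the length of the valley, and does it help to use several curves?

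For unrestricted families of lines, Har-Peled and Jones [5] proved that $\Theta(v^{-(n-1)/n})$ lines are necessary and sufficient to meet all convex sets of volume $v$ in a cube. Their construction uses a hierarchy of grids whose depth increases as $v\to0$. For points, Bambah and Woods [2] showed that no finite union of grids meets all convex sets of unit volume. Adiceam, Solomon and Weiss [1] and Shirandami [11] bounded the length of empty tubes for typical unions of sufficiently many grids. Filling times of linear flows on a torus, which correspond to balls, are reviewed in [4].

A cosine curve unfolds into $2^{n-1}$ linear flows. They are reflections of one another, so they are far from independent. We show that $m$ curves with random integer frequencies of size $Q$ begin to meet all tubes of half-length $a$ and radius $w$ at

$$Q_m(a,w)=\frac{(a/w)^{1/(2m)}}{a\,w^{n-2}}.\tag{1}$$

Here the tubes are small and centred in $D/2$, with $w\le a\le\sqrt w$. The upper bound holds for $m\le n-2$ and loses a power of $\log(2a/w)$. The lower bound holds for $m=1$, $n\ge3$, and for every $m$ when $n\ge6$.

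No $m$ curves can have total length of smaller order than $1/(aw^{n-2})$ and meet all these tubes. Thus one random curve achieves the geometric mean of this bound and the density bound $w^{1-n}$. The exponent $1/(2m)$ does not depend on the dimension. The reason is that a direction in a coordinate plane has only two distinct reflections, and the upper bound shows that no other direction is substantially worse. We also attain the order of length in [5], for all convex sets, with a bounded number of cosine curves having real frequencies.

Section 2 describes the curves, and Section 3 solves an associated lattice problem. Section 4 establishes (1). General convex basins are treated in Section 5, and Section 6 lists what remains open.

## 2 The search curves and their properties

Throughout, $n\ge3$ and $d=n-1$. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, may depend on $n$, $m$, and any bounded set or tolerance that has been fixed. The letter $\sigma$ denotes a diagonal matrix with entries $\pm1$.

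**Definition 1.** The *cosine curve* with frequencies $q\in\mathbb R^n$ and phases $\psi\in\mathbb R^n$ is
$$t\mapsto\operatorname{Cos}(\psi+tq),\qquad |t|\le\pi,$$
where $\operatorname{Cos}y=(\cos y_1,\dots,\cos y_n)$. It is a *Lissajous curve* if $q\in\mathbb Z^n$. Its length is at most $2\pi|q|$.

**Definition 2.** For a unit vector $u$, put $Z(x,u,a,w)=\{x+su+h:|s|\le a,\ |h|\le w\}$. This set is an *$(a,w)$-tube* if $x\in D/2$. We always assume that $w\le a\le\sqrt w$ and that $w$ is small.

Suppose that $m$ curves of total length $T$ meet every translate of such a tube with centre in $D/2$. Cut them into $O(m+T/w)$ arcs of length at most $w$. Each arc serves a set of centres of volume $O(aw^{n-1})$, so

$$T\gtrsim 1/(aw^{n-2}).\tag{2}$$

In particular, meeting all balls of small volume $v$ requires $T\gtrsim v^{-(n-1)/n}$.

**Example 1.** The curve in [14, Example 1] has $q_n=1$ and $q_i/q_{i+1}\asymp1/\alpha$ after a change of time, so its length has order $\alpha^{1-n}$. Its last two coordinates are $-\cos(q_{n-1}t)$ and $-\cos t$. It therefore misses a box on which $|x_{n-1}|<1/2$, the coordinate $x_n$ lies in an interval of length $c\alpha$ near $0$, and the other coordinates are free. These curves need length of order $w^{1-n}$ to meet all $(a,w)$-tubes, whatever $a$ is.

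We use four classical results. The *height* $H(V)$ of a rational subspace $V\subset\mathbb R^k$ is the covolume of $V\cap\mathbb Z^k$.

* **Blichfeldt [3].** A symmetric convex body $K\subset\mathbb R^l$ containing $l$ independent points of a lattice of covolume $H$ contains $O(\operatorname{vol}K/H)$ lattice points.
* **Schmidt [10].** There are $O(H^k)$ rational subspaces of $\mathbb R^k$ of height at most $H$.
* **Khinchine's flatness theorem** (see [7]). A convex body that misses a lattice has width $O(1)$ with respect to some nonzero vector of the dual lattice.
* **Rogers [9]** (see also [12]). Let $\mathcal L\subset\mathbb R^d$ be a Haar-random unimodular lattice, let $k<d$, and let $F\ge0$ be a Borel function on $(\mathbb R^d)^k$. Then
$$\mathbb E\sum_{\xi\in\mathcal L^k}F(\xi)=\sum_VH(V)^{-d}\int_{V\otimes\mathbb R^d}F,$$
where $V$ runs over the rational subspaces of $\mathbb R^k$.

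### 2.1 Properties of Lissajous curves

The preimage of a Lissajous curve under $\operatorname{Cos}$ is $\bigcup_\sigma\sigma(\psi+\mathbb Rq)+2\pi\mathbb Z^n$. Let $y\in[\pi/3,2\pi/3]^n$, let $u$ be a unit vector, and let $u'$ be the unit vector along $(u_i\sin y_i)_i$. Since $a^2\le w$, Taylor's formula for $\operatorname{Cos}$ and its local inverse gives

$$\operatorname{Cos}Z(y,u,ca,cw)\subset Z(\operatorname{Cos}y,u',a,w)\subset\operatorname{Cos}Z(y,u,Ca,Cw).\tag{3}$$

Put $\Lambda_q=\{k\in\mathbb Z^n:k\cdot q=0\}$. The next lemma replaces random frequencies by Lebesgue measure on $d\times n$ matrices.

**Lemma 1.** *Fix $\gamma>0$ and put $N=Q^{1/d}$. All but $\gamma Q^n$ vectors $q\in\{1,\dots,Q\}^n$ are regular, in the sense that $\Lambda_q$ has a basis, forming the rows of a matrix $G_q$, with $|G_q^Tz|\asymp N|z|$ for all $z\in\mathbb R^d$.*

*Let $\mathcal C_q$ be the cube of side $1/N$ centred at $G_q/N$. For any measurable set $\mathcal E$, there are $O(Q^{nm}\operatorname{vol}\mathcal E)$ tuples of regular vectors with $\mathcal C_{q^1}\times\dots\times\mathcal C_{q^m}\subset\mathcal E$.*

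*Proof.* Let $k$ be primitive with $|k|\le cN$. The lattice $k^\perp\cap\mathbb Z^n$ has covolume $|k|$ and contains $d$ independent vectors of length $O(Q)$. So $k$ is orthogonal to $O(Q^d/|k|)$ of the vectors $q$. Summing over $k$ gives $O(c^dQ^n)$, which is at most $\gamma Q^n$ for small $c$.

For every other $q$, all successive minima of $\Lambda_q$ exceed $cN$, and its covolume is $|q|/\gcd(q)\lesssim N^d$. By Minkowski's second theorem, all the minima have order $N$ and $\gcd(q)\lesssim1$. A reduced basis has the required property. Each matrix arises from $O(1)$ vectors $q$, and distinct matrices give cubes of volume $Q^{-n}$ with disjoint interiors. □

## 3 The associated lattice problem

For $r\ge1$ and $0<\delta\le r$, define
$$A(r,\delta)=\{y\in\mathbb R^d:\ |z\cdot y|\le\delta\text{ for some }z\in\mathbb Z^d\text{ with }0<|z|\le r\}.$$
We call such a $z$ a *witness* for $y$. It can always be taken primitive. Put
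$$\eta=\delta/r,\qquad p=\eta r^d,\qquad \kappa=p^{2m}/\eta,\qquad \ell=\log(2/\eta).$$

**Definition 3.** A tuple $(B^1,\dots,B^m)$ of real $d\times n$ matrices is *resonant* if there is a unit vector $u$ such that $B^j\sigma u\in A(r,\delta)$ for all $j$ and all $\sigma$.

We shall see that $\kappa$ decides whether resonance is rare or typical. The columns of a matrix $B$ are denoted by $b_1,\dots,b_n$.

### 3.1 Counting estimates

Let $\nu(y)\ge1$ be the number of $z\in\mathbb Z^d$ with $|z|\le r$ and $|z\cdot y|\le r^{1-d}$.

**Lemma 2.** *Assume $p\le1$.*

*(a) Let $z$ be primitive with $|z|\le r$. There are $O(r\lambda+r\lambda^{d-1})$ integer vectors $z'$ with $|z'|\le r$ and $0<\operatorname{dist}(z',\mathbb Rz)\le\lambda$. There are none if $\lambda<1/r$.*

*(b) There are $O((1+r^dt)\nu(y))$ integer vectors $z$ with $|z|\le r$ and $|z\cdot y|\le rt$.*

*(c) For a fixed ball $\Omega$, we have $\int_{A(r,\delta)\cap\Omega}\nu^{d-1}\lesssim p\ell^2$.*

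*Proof.* (a) Let $\Gamma$ be the projection of $\mathbb Z^d$ onto $z^\perp$. Its nonzero points have length at least $1/|z|$, and each has $O(r/|z|)$ preimages of length at most $r$.

For $\lambda\ge1$, every point of $\Gamma$ in the ball of radius $\lambda$ has a preimage in a cylinder of height $|z|$ and radius $\lambda$. So there are $O(|z|\lambda^{d-1})$ such points. For $\lambda<1$, suppose that this ball contains a nonzero point of $\Gamma$. Translating by multiples of that point gives at least $1/\lambda$ disjoint copies of the ball inside the ball of radius $4$. So it contains $O(|z|\lambda)$ points.

(b) Cut the region into $O(1+r^dt)$ pieces of diameter at most $r$, on each of which $z\cdot y$ varies by at most $r^{1-d}$. Differences of integer points in one piece are counted by $\nu(y)$.

(c) Put $\tau=r^{-d}$. For $y\in A(r,\delta)$, let $V$ be the span of the vectors counted by $\nu(y)$. It contains the witnesses for $y$, because $\delta\le r^{1-d}$. Write $l=\dim V$ and $H=H(V)\le r^l$.

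Let $s$ be the least of $\tau,2\tau,4\tau,\dots$ that bounds the length of the projection of $y$ onto $V$. Blichfeldt's bound gives $\nu(y)\lesssim(r^l/H)(\tau/s)$. The set of $y$ with given $V$ and $s$ has measure at most a constant times
$$s^{l-1}\sum_{z\in V\text{ primitive},\ |z|\le r}\frac\delta{|z|}\ \lesssim\ s^{l-1}\eta\,\frac{r^l}H.$$
The last inequality follows by counting the multiples of each $z$ in the ball of radius $r$.

Since $s^{l-d}\le\tau^{l-d}$, this set contributes $O(\eta\tau^{l-1}r^{ld}H^{-d})=O(pH^{-d})$ to the integral. There are $O(\ell)$ values of $s$, and Schmidt's bound gives $\sum_{H(V)\le r^d}H(V)^{-d}\lesssim\ell$. □

### 3.2 The case of small $\kappa$

**Proposition 1.** *Let $1\le m\le n-2$. The resonant tuples in a fixed bounded set have measure $O((\kappa\ell^C)^c)$, where the exponents depend only on $n$ and $m$.*

*Proof.* We may assume that $\kappa$ is small. Then $p$ is small, since $\eta\le p$. Put $p_0=\eta^{1/(2m)}$, so that $p\le p_0$. From $r^d\le\eta^{-1+1/(2m)}$ and $m\le d-1$ we obtain

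$$\eta r^4\le1.\tag{4}$$

**(A) Reduction of the directions.** Rescale $u$, permute its coordinates, change their signs, and round them up. It suffices to treat vectors with
$$u_1=1,\qquad 2\ge u_2\ge\dots\ge u_n\ge\eta,\qquad u_2,\dots,u_n\in\eta\mathbb Z,$$
provided that $A(r,\delta)$ is replaced by $A'=A(r,\delta')$ with $\delta'=C\delta$.

**(B) Removal of exceptional columns.** Let $\Phi=\nu^{d-1}1_{A'\cap\Omega}$, where $\Omega$ is a sufficiently large ball. Let $\Phi^*$ be its Hardy–Littlewood maximal function. Define also
$$\Psi(b)=\sum\frac r{|z|},$$
where the sum is over integer vectors with $0<|z|\le r$ and $|z\cdot b|\le\delta'/\sqrt\eta$. Then
$$\int_\Omega\Psi\lesssim r^2\sqrt\eta\sum_{0<|z|\le r}|z|^{-2}\lesssim\frac{\ell p_0}{\sqrt\eta}.$$

For a parameter $\omega\ge1$, call $b$ *good* if $\Phi^*(b)\le\omega p\ell^2$ and $\Psi(b)\le\omega\ell p_0/\sqrt\eta$. By Lemma 2(c), the maximal inequality and Markov's inequality, the tuples having a column that is not good have measure $O(1/\omega)$.

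**(C) The contribution of one column.** Fix $u$, and put $y=Bu$ and $y'=y-2u_2b_2$. Of the conditions $B\sigma u\in A'$, we retain only

$$y,\ y'\in A',\qquad y-2u_ib_i,\ \ y'-2u_ib_i\in A'\quad(3\le i\le n).\tag{5}$$

Fix $y$ and $y'$ such that $b_2=(y-y')/(2u_2)$ is good, and let $t=u_i$ with $i\ge3$. Let $\Theta$ be the measure of the set of $b\in\Omega$ for which $y-2tb$ and $y'-2tb$ both lie in $A'$. We claim that

$$\Theta\lesssim\omega\ell\,\nu(y)\nu(y')\,(\eta/t)^{1/m}.\tag{6}$$

A primitive $z$ is a witness for $y-2tb$ on a set of $b$ of measure $O(W(z))$, where
$$W(z)=\min\Big(1,\frac\delta{t|z|}\Big)=\frac\eta t\min\Big(\frac t\eta,\frac r{|z|}\Big).$$
This set is empty unless $|z\cdot y|\lesssim\delta+t|z|$. In that case the multiples $jz$ with $1\le j\le\min(t/\eta,r/|z|)$ satisfy $|jz\cdot y|\lesssim rt$. Summing over these $z$ and using Lemma 2(b), we get

$$\sum W(z)\lesssim(\eta/t+p)\,\nu(y).\tag{7}$$

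This proves (6) when $t\le\sqrt\eta$, since then $p\le p_0\le(\eta/t)^{1/m}$.

Now let $t>\sqrt\eta$, so that (7) is $O(p_0\nu(y))$. Let $z$ and $z'$ be primitive witnesses for $y-2tb$ and $y'-2tb$.

* *First case: $z'=\pm z$.* Subtraction gives $|z\cdot b_2|\le\delta'/u_2\le\delta'/\sqrt\eta$. The total contribution is at most a constant times
$$\frac\eta t\Psi(b_2)\le\omega\ell p_0\frac{\sqrt\eta}t\le\omega\ell\,(\eta/t)^{1/m}.$$

* *Second case: $z'$ is not parallel to $z$.* The pair contributes $O\big(W(z)\delta/(t\lambda)\big)$, where $\lambda=\operatorname{dist}(z',\mathbb Rz)$. Fix $z$, and sum $\delta/(t\lambda)$ over the possible $z'$ in one dyadic range of $\lambda$.

  If $\lambda\le1$, Lemma 2(a) and (4) bound the sum by a constant times
$$\eta r^2/t\le\sqrt\eta/t\le p_0t^{-1/m}.$$

  If $1\le\lambda\le r$, we also use $|z'\cdot y'|\lesssim rt$. By parts (a) and (b) of Lemma 2, the number of $z'$ is at most a constant times
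$$\big((1+r^dt)\nu(y')\big)^{1-1/m}(r\lambda^{d-1})^{1/m}.$$
  Since $m\le d-1$, we have $\lambda^{(d-1)/m-1}\le r^{(d-1)/m-1}$. The sum is therefore at most a constant times
$$\nu(y')\,(\eta/t+p)^{1-1/m}(p/t)^{1/m}\lesssim\nu(y')\,p_0t^{-1/m}.$$

There are $O(\ell)$ dyadic ranges, and $p_0^2t^{-1/m}=(\eta/t)^{1/m}$. Summing over $z$ completes the proof of (6).

**(D) Summation.** Let $P(u)$ be the measure of the matrices with good columns that satisfy (5). Change variables from $(b_1,b_2)$ to $(y,y')$; the Jacobian is $(2u_2)^d$. Both new variables lie within $O(u_2)$ of the good point $b_1$. Integrate out $b_3,\dots,b_n$ by (6), recalling that $n-2=d-1$. This gives
$$P(u)\lesssim(\omega\ell)^{n-2}\prod_{i\ge3}(\eta/u_i)^{1/m}\cdot u_2^{-d}\iint\Phi(y)\Phi(y')\,dy'\,dy,$$
where the integral is over pairs within $O(u_2)$ of a common good point.

For each such $y$, the bound on $\Phi^*$ shows that $u_2^{-d}\int\Phi(y')\,dy'\lesssim\omega p\ell^2$. Lemma 2(c) bounds the remaining integral. Hence
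$$\sum_uP(u)^m\lesssim\omega^C\ell^Cp^{2m}\sum_u\prod_{i\ge3}\frac\eta{u_i}\lesssim\omega^C\ell^{C+n-2}\kappa.$$
The resonant tuples thus have measure $O(\omega^{-1}+\omega^C\ell^{C+n-2}\kappa)$. Optimizing $\omega$ finishes the proof. □

### 3.3 The case of large $\kappa$

**Proposition 2.** *Let $m=1$ or $n\ge6$. If $r\to\infty$ and $\kappa\to\infty$, the measure of the non-resonant tuples in a fixed bounded set tends to zero.*

*Proof.* After decreasing $\delta$, we may assume that $p\le1$; note that $p=1$ gives $\kappa=r^d$. We use only directions $u=(u_1,u_2,0,\dots,0)$. It then suffices to have $u_1b_1\pm u_2b_2\in A(r,\delta)$ for each matrix.

**(A) One matrix.** The argument adapts the energy method for projections (see Kaufman [8]). Write
$$b_1=g-(X+\sqrt Y)g',\qquad b_2=g-(X-\sqrt Y)g',$$
with $(X,Y)$ in the rectangle $R=[-0.1,0.1]\times[11,12]$. These changes of variables and their inverses are uniformly bounded. It is therefore enough to show that the non-resonant parameters $(g,g',X,Y)$ have measure $o(1)$ when $(g,g')$ ranges over a fixed bounded set.

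Put $s(z)=(z\cdot g)/(z\cdot g')$. Let $|z|,|z'|\le r$, and write $s=s(z)$ and $s'=s(z')$. Then
$$(z\cdot b_1)(z'\cdot b_2)+(z\cdot b_2)(z'\cdot b_1)=2(z\cdot g')(z'\cdot g')\big[(s-X)(s'-X)-Y\big].$$
Choose $(u_1,u_2)$ proportional to $(z\cdot b_2,-z\cdot b_1)$, a vector of length at least $|z\cdot g'|$. Then $z\cdot(u_1b_1+u_2b_2)=0$. The identity shows that $z'$ is a witness for $u_1b_1-u_2b_2$ whenever

$$|(s-X)(s'-X)-Y|\le\lambda:=c\eta.\tag{8}$$

Let $\mu$ give mass $r^{-d}$ to $s(z)$ for every primitive $z$ with $|z|\le r$ and $s(z)\in[1,8]$. Put $\varrho_h=1_{[-h,h]}/(2h)$ and
$$F_h(X,Y)=\int_{[1,3]}\int_{[4,8]}\varrho_h\big((s-X)(s'-X)-Y\big)\,d\mu(s')\,d\mu(s).$$
By (8), resonance holds wherever $F_\lambda>0$.

For linearly independent $g,g'$, the equidistribution of primitive vectors shows that $\mu$ converges weakly to a measure with positive continuous density on $[1,8]$. If $s\in[1.9,2.1]$, the solution $s'$ of $(s-X)(s'-X)=Y$ lies in $[4.5,7]$. Consequently, for every small fixed $h$,

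$$\liminf F_h(X,Y)\ge\beta(g,g')>0\quad\text{on }R,\tag{9}$$

where $\beta$ does not depend on $h$.

We now compare $F_\lambda$ with $F_h$, for $\lambda<h$. The kernel $K=(\varrho_\lambda-\varrho_h)*(\varrho_\lambda-\varrho_h)$ has integral zero and is supported in $[-2h,2h]$. It also satisfies $\|K\|_1\le4$ and $|K(x)|\lesssim\min(1/\lambda,1/|x|)$.

Fix a nonnegative Lipschitz function $\chi$ supported in $[-1,1]$ and equal to $1$ on $[-0.1,0.1]$. With $\Delta=\max(|c_0|,|c_1|)$, we have

$$\Big|\int K(c_1X+c_0)\chi(X)\,dX\Big|\lesssim\min\Big(\frac1\lambda,\frac1\Delta,\frac h{\Delta^2}\Big)\le U(\Delta)^2,\tag{10}$$

where $U(x)=\min(\lambda^{-1/2},h^{1/4}x^{-3/4})$. If $|c_1|\ge|c_0|/2$, this follows by substitution and $\int K=0$. Otherwise $|c_1X+c_0|\ge\Delta/2$ on $[-1,1]$, and it follows from the size and support of $K$.

Expand $\iint|F_\lambda-F_h|^2\chi(X)\,dY\,dX$. The argument of $K$ is
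$$(s-X)(s'-X)-(\tilde s-X)(\tilde s'-X),$$
which is affine in $X$. Evaluating it at $X=s$ and $X=s'$ shows that $\Delta\gtrsim\max(|s-\tilde s|,|s'-\tilde s'|)$. Hence (10) gives
$$\|F_\lambda-F_h\|_{L^2(R)}\lesssim J:=\iint U(|s-\tilde s|)\,d\mu(s)\,d\mu(\tilde s).$$

The pairs $\tilde z=\pm z$ contribute $O(r^{-d}\lambda^{-1/2})=O(\kappa^{-1/2})$ to $J$. For the other pairs,
$$|s(z)-s(\tilde z)|\gtrsim r^{-1}\operatorname{dist}(\tilde z,\mathbb Rz)\,|\det(\bar g,\bar g')|,$$
where the bars denote projection onto the plane of $z$ and $\tilde z$. The function $|\det|^{-3/4}$ is locally integrable on $2\times2$ matrices. Moreover, Lemma 2(a) gives $\sum_{\tilde z}(r/\operatorname{dist}(\tilde z,\mathbb Rz))^{3/4}\lesssim r^d$. Therefore
$$\iint J\,dg\,dg'\lesssim h^{1/4}+\kappa^{-1/2}.$$

For $\beta_0>0$, the set $\{F_\lambda=0\}$ lies in $\{F_h<\beta_0\}\cup\{|F_\lambda-F_h|\ge\beta_0\}$. By (9) and Markov's inequality, the upper limit of its measure is
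$$O\big(\operatorname{vol}\{\beta\le\beta_0\}+h^{1/4}/\beta_0\big).$$
Let $h\to0$ and then $\beta_0\to0$.

**(B) Several matrices, with $m\ge2$ and $d\ge5$.** Complete $(b_1,b_2)$ to a matrix $G\in SL_d(\mathbb R)$. The vectors of the lattice $G^T\mathbb Z^d$ begin with the coordinates $z\cdot b_1$ and $z\cdot b_2$. For $1\le|t|\le2$, put
$$S_t=\{\xi\in\mathbb R^d:\ r\le\xi_1\le2r,\ \ |\xi_2-t\xi_1|\le\delta,\ \ |\xi_i|\le r\ (i\ge3)\}.$$
Its volume is $P=2^{d-1}p$.

On compact subsets of $SL_d(\mathbb R)$, we have $|z|\asymp|G^Tz|$, and the quotient map to the space of lattices has bounded multiplicity. The map $G\mapsto(b_1,b_2)$ is a submersion onto the linearly independent pairs. After changing $r$ by a constant factor, it is thus enough to prove the following statement. With probability tending to one, $m$ independent Haar-random lattices all meet both $S_t$ and $S_{-t}$ for some common $t\in[1,2]$.

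Let $X_t$ count the points of one such lattice in $S_t$. Rogers' formula gives $\mathbb EX_tX_{-t}\ge P^2$. Apply it next to $\mathbb EX_tX_{-t}X_{t'}X_{-t'}$. The subspace $V=\mathbb R^4$ contributes $P^4$. Subspaces of dimension at most one contribute nothing, since no vector of $S_t$ is proportional to a vector of $S_{-t}$.

Let $\dim V=j\in\{2,3\}$ and $H=H(V)$. Use as free variables the $j$ vectors indexed by a largest Plücker coordinate of $V$. The Jacobian is $O(1)$. Any remaining vector $\xi^*$ is a nonzero linear combination of the free ones. Its coefficients are ratios of Plücker coordinates, so some free vector $\xi$ has coefficient at least $1/H$ in absolute value.

The slopes of the two sets containing $\xi$ and $\xi^*$ differ by at least $|t-t'|$. Move $\xi$ along the slope of its own set. Then $\xi^*$ stays in its set for a fraction $O(H\eta/|t-t'|)$ of the available range. So $V$ contributes
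$$O(H^{2/3-d}P^2E),\qquad E=\min(1,\eta/|t-t'|)^{2/3}.$$
Schmidt's bound makes the sum over $V$ converge, because $d\ge5$. The fourth moment is therefore at most $P^4+CP^2E$.

Finally, put $F=\int_1^2\prod_{j=1}^mX^j_tX^j_{-t}\,dt$. Then $\mathbb EF\ge P^{2m}$. Since $m\ge2$ and $p\le1$,
$$\frac{\mathbb EF^2}{P^{4m}}-1\lesssim\iint\Big(\frac E{p^2}+\frac{E^m}{p^{2m}}\Big)dt\,dt'\lesssim\frac{\eta^{2/3}}{p^2}+\frac\eta{p^{2m}}\le\kappa^{-2/3}+\kappa^{-1}.$$
By Chebyshev's inequality, $F>0$ with probability tending to one. □

## 4 Exploration of narrow valleys

We can now determine the threshold (1).

**Theorem 1.** *Let $n\ge3$, and choose $q^1,\dots,q^m$ independently and uniformly in $\{1,\dots,Q\}^n$. Consider a sequence of triples $(a,w,Q)$ with $w\le a\le\sqrt w$ and $w\to0$. Each of the following conclusions holds with probability tending to one, simultaneously for all choices of phases.*

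*(A) If $m\le n-2$ and $Q/\big(Q_m(a,w)\log^C(2a/w)\big)\to\infty$, for a suitable $C=C(n,m)$, then the union of the $m$ Lissajous curves meets every $(a,w)$-tube.*

*(B) If $m=1$ or $n\ge6$, and $Q/Q_m(a,w)\to0$, then the union misses some $(a,w)$-tube.*

*Proof.* Fix $\gamma>0$. Except with probability $m\gamma$, all the frequency vectors are regular in the sense of Lemma 1.

**(A)** Suppose that $Q\ge Q_m$ and that a tube is missed. By (3), there is a set $Z=Z(y,u,ca,cw)$ such that every $\sigma Z$ misses every $\psi^j+\mathbb Rq^j+2\pi\mathbb Z^n$.

Project along $q^j$. The dual of the projected lattice $\mathbb Z^n$ is $\Lambda_{q^j}$. For each $j$ and $\sigma$, the flatness theorem therefore gives a nonzero $k\in\Lambda_{q^j}$ with
$$|k|\lesssim1/w,\qquad|k\cdot\sigma u|\lesssim1/a.$$
Write $k=G_{q^j}^Tz$. Then $|z|\lesssim1/(wN)$, and every $B\in\mathcal C_{q^j}$ satisfies
$$|z\cdot B\sigma u|\lesssim\frac1{aN}+\frac{|z|}N.$$
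Since $(wN)^d\ge w^dQ_m\ge w/a\ge a^d$, we have $|z|\lesssim1/a$.

The entire product of the cubes $\mathcal C_{q^j}$ is thus resonant for $r=C/(wN)$ and $\delta=C/(aN)$. (If $r<1$, no such $z$ exists and no tube is missed.) For these parameters,
$$\eta=w/a,\qquad p\asymp\frac1{aw^{n-2}Q},\qquad\kappa\asymp(Q_m/Q)^{2m}.$$
By Lemma 1 and Proposition 1, the probability that the frequencies are regular and some tube is missed is

$$O\Big(\big((Q_m/Q)^{2m}\log^C(2a/w)\big)^c\Big).\tag{11}$$

This tends to zero, and $\gamma$ is arbitrary.

**(B)** For a small constant $c_0$, put
$$r=c_0\min\Big(\frac1{wN},\frac1a\Big),\qquad\delta=\frac{c_0}{aN}.$$
We have $r\to\infty$, because $a\to0$ and $w^dQ\le Q/Q_m\to0$. If the first term gives the minimum, then $\kappa\asymp(Q_m/Q)^{2m}$. Otherwise $N\le a/w$, so that $\eta\le1$ and $p\asymp a^{-d}/N\ge a^{1-d}$. In both cases $\kappa\to\infty$.

By Proposition 2 and Lemma 1, except with probability $m\gamma+o(1)$, the product of the cubes contains a resonant tuple. Let $u$ be its direction. The witnesses give nonzero vectors $k_{j,\sigma}\in\Lambda_{q^j}$ with
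$$|k_{j,\sigma}|\lesssim c_0/w,\qquad|k_{j,\sigma}\cdot\sigma u|\lesssim c_0/a.$$

For any phases, choose $y\in[\pi/3,2\pi/3]^n$ such that all the numbers $k_{j,\sigma}\cdot(\sigma y-\psi^j)$ are at distance at least $c_1$ from $2\pi\mathbb Z$. This is possible with $c_1=c_1(n,m)>0$, since each of the $2^nm$ conditions excludes measure $O(c_1)$.

On $Z(y,u,Ca,Cw)$ these functions of $y$ vary by $O(c_0)$. For small $c_0$ they never belong to $2\pi\mathbb Z$. But $k_{j,\sigma}\cdot(x-\psi^j)\in2\pi\mathbb Z$ for every $x\in\psi^j+\mathbb Rq^j+2\pi\mathbb Z^n$. Hence $Z(y,u,Ca,Cw)$ misses the preimages of all the curves, and (3) supplies a missed $(a,w)$-tube. □

If $aw^{n-1}=v$, formula (1) becomes

$$Q_m=v^{-(n-1)/n}\,(a/w)^{\frac1{2m}-\frac1n}.\tag{12}$$

The second exponent changes sign at $m=n/2$.

**Corollary 1.** *Let the frequencies be as in Theorem 1. Let $\mathcal T_v$ consist of all $(a,w)$-tubes with $w\le a\le\sqrt w$ and $aw^{n-1}=v$, where $v\to0$.*

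*(a) Let $n\ge5$ and $m>n/2$. For every $\gamma>0$ there is $C$ such that, if $Q\ge Cv^{-(n-1)/n}$, the curves meet all members of $\mathcal T_v$ with probability at least $1-\gamma$.*

*(b) Let $m=1$ and $n\ge3$, or let $m<n/2$ and $n\ge6$. If*
$$Q=o\Big(v^{-\frac{n-1}n-\frac{n-2m}{2mn(2n-1)}}\Big),$$
*then some member of $\mathcal T_v$ is missed with probability tending to one.*

*Proof.* (a) Use only $\lfloor n/2\rfloor+1\le n-2$ of the curves. Every member of $\mathcal T_v$ contains an admissible tube with $aw^{n-1}=v/2$ and $a/w=2^j$ for some integer $j\ge0$. By (12), the bounds (11) are summable in $j$, and their sum tends to zero as $C\to\infty$. Regularity of the frequencies does not depend on $j$.

(b) Apply Theorem 1(B) with $a=\sqrt w$, so that $a/w=v^{-1/(2n-1)}$. □

## 5 Exploration of arbitrary convex basins

We now remove all restrictions on the shape and position of the basin, at the cost of more curves. Write $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$. For a probability measure $\mu$ on $\mathbb T^n$, put
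$$I(\mu)=\iint\operatorname{dist}(y,y')^{-d}\,d\mu(y)\,d\mu(y').$$
The next lemma is an instance of the usual second moment bound by capacity (see Kahane [6]).

**Lemma 3.** *Let $q$ be a centred Gaussian vector with covariance $Q^2\mathrm{Id}$, and let $\psi$ be independent and uniform on $\mathbb T^n$. If $\mu$ has bounded density, the segment $\{\psi+tq:|t|\le1\}$ misses its support with probability $O(I(\mu)/Q)$.*

*Proof.* Let $g$ be the density of $\mu$ with respect to normalized Haar measure, and put $X=\frac12\int_{-1}^1g(\psi+tq)\,dt$. Then $\mathbb EX=1$ and
$$\operatorname{Var}X\lesssim\frac1Q\int_0^\infty\sum_{k\ne0}|\hat\mu(k)|^2e^{-s^2|k|^2/2}\,ds.$$
By Poisson summation, $\sum_{k\neq0}e^{ik\cdot y-s^2|k|^2/2}$ is $O(1+s^{-n}e^{-c\operatorname{dist}(y,0)^2/s^2})$ for $s\le1$. It is $O(e^{-s^2/2})$ for $s\ge1$. Its absolute integral in $s$ is therefore $O(\operatorname{dist}(y,0)^{-d})$. So $\operatorname{Var}X\lesssim I(\mu)/Q$, and Chebyshev's inequality applies. □

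**Theorem 2.** *Let $n\ge3$ and $0<v<1$. There are $64n^4$ cosine curves, with real frequencies and total length $O(v^{-(n-1)/n})$, whose union meets every convex subset of $D$ of volume at least $v$. This order of length is optimal.*

*Proof.* Optimality follows from (2). We may assume that $v$ is small. Put $N=Cv^{-1/n}$ and $m=64n^4$. Choose $m$ curves independently as in Lemma 3, with $Q=C_0N^d$ for a large constant $C_0$.

By John's theorem, each convex set in question contains an ellipsoid of volume at least $cv$. Its smallest semi-axis is also at least $cv$. Halve the ellipsoid, round its centre and defining matrix to a sufficiently fine grid of mesh comparable to $v$, and shrink it again. We obtain a family of $O(N^{n^2(n+1)})$ ellipsoids $x+E\subset D$ such that each convex set contains a member. We can arrange that the semi-axes $a_1\ge\dots\ge a_n$ of every member have product $N^{-n}$.

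Put $\rho=1/(Na_n)\ge1$, so that $a_1\le\rho^{n-1}/N$. Summing over dyadic shells shows that the uniform measure on $E$ has Euclidean energy at most a constant times

$$N^n\int_{2E}|h|^{-d}\,dh\lesssim N^na_n\log(2a_1/a_n)\lesssim N^d\rho^{-1/2}.\tag{13}$$

Let $\mu$ be the image of the uniform measure on $x+E$ under the coordinatewise arccosine. This map does not decrease distances, and $\mu$ has bounded density. We distinguish three cases.

* *First case: $\rho\ge N^{1/(16n)}$.* By (13) and Lemma 3, one curve misses $x+E$ with probability $O(C_0^{-1}N^{-1/(32n)})$.

* *Second case: $\rho<N^{1/(16n)}$, and $1-|x_i|\le N^{-1/2}$ for some $i$.* Here $a_1\le N^{-15/16}$. On $x+E$, the arccosine stretches coordinate $i$ by a factor at least $cN^{1/4}$. Hence
$$I(\mu)\lesssim N^n\int_{|h|\le2a_1}|h|^{1/2-d}(N^{1/4}|h_i|)^{-1/2}\,dh\lesssim N^{n-1/8}a_1\le N^{d-1/16}.$$
  The probability bound of the first case holds again. Since $m\ge32n^3(n+1)$, all ellipsoids of the first two cases are met, except with probability $O(C_0^{-m})$.

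* *Third case: $\rho<N^{1/(16n)}$, and $1-|x_i|>N^{-1/2}$ for all $i$.* Put $y=\arccos x$ and $S=\operatorname{diag}(\sin y_i)$. For $h\in S^{-1}E/2$, we have
$$\operatorname{Cos}(y+h)=x-Sh+O(|h|^2),\qquad|h|^2\le N^{1/2}a_1^2\le N^{-11/8}=o(a_n).$$
  So $\operatorname{Cos}$ maps $y+S^{-1}E/2$ into $x+E$.

It remains to show that the segments $\{\psi^j+tq^j:|t|\le2\}$ meet every translate in $\mathbb T^n$ of every centred ellipsoid $E'$ with diameter at most $1$ and product of semi-axes $(2N)^{-n}$.

Group these ellipsoids by the integer $l\ge0$ for which the smallest semi-axis has order $2^{-l}/N$. Rounding their matrices gives $O(2^{ln^3})$ centred ellipsoids $E''$ such that each $E'$ in the group satisfies $E'/4\subset E''\subset E'$ for one of them.

Fix $E''$, and put $W=\{tq:|t|\le1\}+E''/2\subset\mathbb T^n$. By Lemma 3 and the estimate (13), the complement of $W$ has expected normalized measure $O(C_0^{-1}2^{-l/2})$. So $W$ has measure greater than $1/2$, except with probability of that order.

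When $W$ has measure greater than $1/2$, we have $W+W=\mathbb T^n$, as in Rogers' doubling argument for lattice coverings. The segment $\{\psi+tq:|t|\le2\}$ then meets every translate of $E''$. The probability of failure in the third case is consequently at most a constant times
$$\sum_{l\ge0}2^{ln^3}\big(C_0^{-1}2^{-l/2}\big)^m\lesssim C_0^{-m}.$$

For large $C_0$, the total probability of failure is less than $1/4$. By Markov's inequality, the total length is $O(N^d)$ with probability at least $1/2$. Some choice of curves has both properties. □

**Corollary 2.** *Let $\varepsilon,\Delta>0$. There are $64n^4$ cosine curves of total length $O\big(1+(\Delta^{1/n}/\varepsilon)^{(n-1)/2}\big)$ with the following property. Suppose that $x^*$ solves (P), that $\mathcal H$ is positive definite with $\det\mathcal H\le\Delta$, and that the ellipsoid*
$$\{x:\tfrac12(x-x^*)^T\mathcal H(x-x^*)\le\varepsilon\}$$
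*lies in $D$. If $f(x)\le f(x^*)+\frac12(x-x^*)^T\mathcal H(x-x^*)$ on this ellipsoid, then the curves contain an $\varepsilon$-optimal point.*

*Proof.* The ellipsoid has volume at least $c\,\varepsilon^{n/2}\Delta^{-1/2}$. Apply Theorem 2. □

The density argument gives length $O((M/\varepsilon)^{(n-1)/2})$, which is governed by the largest curvature. Corollary 2 replaces it by a bound on the geometric mean of the curvatures, and the curves do not depend on the principal directions.

## 6 Conclusions and future research

For the tubes considered here, one random Lissajous curve gains from the length of a valley, but it never reaches the optimal order in terms of volume when $n\ge3$. For $n\ge6$, the number of random curves needed to reach that order has its threshold at $n/2$. A bounded number of suitably chosen cosine curves reaches it for all convex basins.

Several questions remain. The lower bounds in Theorem 1 concern random frequencies, and we do not exclude that one exceptional cosine curve is optimal for all convex sets. We have not removed the logarithmic factor, treated tubes with $a>\sqrt w$ in Theorem 1, or proved its lower bound for $m\ge2$ and $n\le5$. The curves of Theorem 2 are not explicit, and their number is unlikely to be minimal. Finally, our results concern the length of the curves; their effect on the running time of the algorithm in [14] has not been tested numerically.
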